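\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\BE}{\mathsf{E}}
\newcommand{\BP}{\mathsf{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\title{Large Deviations of Monotone Factor Models with Regularly-Varying Tails: A Dimension-Free Catastrophe Principle}
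\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the large deviations of a loss $\phi(X)$ driven by arbitrarily many independent positive factors. The loss is only assumed to be increasing, with $\phi(cy)\le c\,\phi(y)$ for $c\ge1$. We show that a power-law tail forces a catastrophe principle, with constants that depend neither on $\phi$ nor on the number of factors. For instance, let the factors be Pareto with index $\alpha$ and let $\phi(X)$ be regularly varying with index $\lambda$. Then, for large $x$ and up to relative error $\ve$: (i) a loss above $x$ comes with at most $\lfloor\lambda/\alpha\rfloor$ shocks which, planted in a fresh scenario, reproduce it with probability bounded away from zero; (ii) the event $\{\phi(X)>x\}$ is a union of events that each involve a bounded number of factors and reproduce the loss with probability at least $1-\ve$. Statement (ii) comes from a structure theorem for increasing events of a Poisson process whose probability is stable under a small change of intensity. It holds with relative error, however rare the event. Its Bernoulli case is a strengthened form of Friedgut's conjecture on coarse thresholds. Statement (i) yields an unbiased importance sampler that uses $\phi$ as a black box.
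\end{abstract}

\section{Introduction}

The chance that an aggregate of many random inputs exceeds a high level, its \textit{large deviation probability (LDP)}, is a basic quantity in insurance, finance, queueing and macroeconomics. For heavy-tailed inputs, most asymptotic formulas and most efficient estimators rest on the \textit{catastrophe principle}: the aggregate is large because a few of its inputs are. \citet{PS} treat this principle for the sum of a fixed number of independent, non-identically distributed, \textit{regularly-varying (RV)} factors, and build a conditional Monte-Carlo estimator on it. They close by asking what happens for a nonlinear loss $\phi(X)$. They also point out that no general recipe for an importance sampling distribution is available.

The known answers proceed model by model. Sums of a growing number of terms are treated by \citet{DDS}, \citet{AL} and \citet{BBY}. \citet{KV} and \citet{JD} handle polynomials and products in a fixed number of variables. \citet{RBZ} obtain multiple-jump asymptotics for sample paths of random walks, and \citet{KM} for truncated sums. In each case the form of $\phi$ is used to locate the jumps, and the tail is computed from them. Without such structure there is no obvious reason for the principle to hold, since a function of very many factors may become large through a slight bias in all of them. Indeed, \citet{BPZ} exhibit natural events that need an unbounded number of jumps; their probabilities decay faster than any power.

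This paper reverses the usual order and deduces the mechanism from the tail. We allow finitely or countably many independent positive factors that obey a Pareto-type scaling bound with index $\alpha$. The loss may be any increasing function with $\phi(cy)\le c\,\phi(y)$ for $c\ge1$. There are two results, both free of the dimension.

The first counts the big jumps. If lowering the level raises the LDP no faster than a power $\lambda$, then at most $\lfloor\lambda/\alpha\rfloor$ shocks account for the rarity of the loss (Theorem \ref{thm:jumps}). The count is sharp. In particular, $\lambda<2\alpha$ implies a single big jump, whatever the form of $\phi$.

The second, which is our main result, identifies the event itself. Suppose that the scaling bound holds with constant one, as it does for Pareto factors, and that a small change in the level changes the LDP by a small percentage. Then $\{\phi(X)>x\}$ agrees, up to a small \emph{relative} error, with a union of events that each involve boundedly many factors (Theorem \ref{thm:cat}). This is the nonlinear counterpart of replacing $\{X_1+\ldots+X_N>x\}$ by $\bigcup_i\{X_i>x\}$.

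The closest earlier work lies in a different field. Rescaling Fr\'echet factors amounts to changing the intensity of a Poisson process, so a power-law tail is what combinatorialists call a \textit{coarse threshold}. \citet{Fr} proved that a monotone graph property with a coarse threshold is close, in additive error, to a property with bounded minimal elements. He conjectured that the symmetry is unnecessary. Bourgain, in an appendix to that paper, obtained a weaker conclusion without symmetry. \citet{Ha} proved an additive approximation by \textit{pseudo-juntas}, which need not be monotone, and this left the conjecture open. Additive errors carry no information about rare events. For those, \citet{KLLM} showed that some bounded set of coordinates raises the probability to a constant. Our Theorem \ref{thm:structure} gives the full monotone approximation with relative error. It contains Friedgut's conjecture (Corollary \ref{cor:friedgut}), of which we know no earlier proof.

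Several ingredients are borrowed. The count of jumps adapts the hypercontractivity and sharp threshold arguments of \citet{KLLM}. The first half of the proof of Theorem \ref{thm:structure} follows the plan of Bourgain and Hatami, with every estimate made relative. The new part is the recovery of monotonicity. It combines a regularization with a gap, in the spirit of the strong regularity lemma of \citet{AFKS}, with the covariance comparison of \citet{Ne}.

The paper is arranged as follows. Section \ref{sec:poisson} states the two underlying theorems for Poisson processes. Section \ref{sec:rv} gives the results for RV factors, together with an importance sampling algorithm and its efficiency. Section \ref{sec:market} applies them to a nonlinear market index. All proofs are in the appendix.

\section{Poisson Factor Model}\label{sec:poisson}

We begin with a model in which no assumption on tails is needed. Let $V$ be a Borel space of possible shocks, carrying a $\sigma$-finite measure $\nu$ without atoms. Let $\eta_t$ be a Poisson process of intensity $t\nu$, viewed as a random subset of $V$, and let $\BP_t$ be its law. We write $\eta=\eta_1$ and $\BP=\BP_1$. An event $A$ is \textit{increasing} if it is preserved when points are added. All events, functions and families of sets are assumed measurable.

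\begin{definition}
A finite set $S\subset V$ is a \textit{$\tau$-trigger} of $A$ if $\BP[S\cup\eta\in A]\ge\tau$. For a family $\cS$ of finite sets, $\langle\cS\rangle$ denotes the event that $\eta$ contains a member of $\cS$.
\end{definition}

The first result says that the part of $A$ which is not explained by $k$ shocks grows at least like $t^{k+1}$ with the intensity.

\begin{theorem}\label{thm:trigger}
Let $A$ be increasing, let $k\ge0$ be an integer and let $0<\tau\le1$. Let $\mathcal T$ be the family of $\tau$-triggers of $A$ with at most $k$ points. Then, for every $t\ge1$,
\begin{equation}\label{eq:trigger}
\BP\left[A\setminus\langle\mathcal T\rangle\right]\le\left(7^k\tau^{1/3}+t^{-k-1}\right)\BP_t[A].
\end{equation}
\end{theorem}

A trigger makes the event likely, but does not decide whether it occurs. The next theorem shows that boundedly many points do decide it. Define the \textit{influence} of an increasing event by
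\[
\Inf(A)=\int_V\BP\left[\eta\notin A,\ \eta\cup\{v\}\in A\right]\nu(dv).
\]

\begin{theorem}[Structure theorem]\label{thm:structure}
For all $0<\ve\le1/2$ and $0<\delta\le1$ there is an integer $L=L(\ve,\delta)$ with the following property. Let $A$ be an increasing event with $p=\BP[A]>0$, and assume one of the conditions
\begin{enumerate}[label=(\alph*)]
\item $\BP_{1+\delta}[A]\le(1+\ve^2/36)\,p$;
\item $\Inf(A)\le p/\delta$.
\end{enumerate}
Then there is a family $\cS$ of $(1-\ve)$-triggers of $A$, each with at most $L$ points, such that
\begin{equation}
\BP\left[A\,\triangle\,\langle\cS\rangle\right]\le\ve\,p .
\end{equation}
\end{theorem}

\begin{remark}
The integer $L$ does not depend on $V$, $\nu$, $A$ or $p$. Conversely, if the members of $\cS$ have at most $L$ points, then $\Inf(\langle\cS\rangle)\le L\,\BP[\langle\cS\rangle]$. Indeed, by the Mecke formula the influence is the expected number of points whose removal destroys the event, and such a point lies in every member of $\cS$ that is present. So bounded relative influence and bounded witnesses describe the same events, up to small relative error.
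\end{remark}

In the Bernoulli case the theorem reads as follows. Let $\mu_q$ be the product measure on $\{0,1\}^n$ with success probability $q\in(0,1)$.

\begin{corollary}\label{cor:friedgut}
For all $K,\ve>0$ there is an $L$ such that the following holds for all $n$ and $q$. If $A\subset\{0,1\}^n$ is increasing and $q\,\frac{d}{dq}\mu_q(A)\le K\mu_q(A)$, then there is an increasing set $B$, whose minimal elements have at most $L$ ones, with $\mu_q(A\triangle B)\le\ve\,\mu_q(A)$.
\end{corollary}

Friedgut's conjecture assumes $q\,\frac{d}{dq}\mu_q(A)\le K$ and asks for $\mu_q(A\triangle B)\le\ve$. To obtain it, take $B=\emptyset$ if $\mu_q(A)\le\ve$, and otherwise apply the corollary with $K/\ve$.

\section{Regularly-Varying Factors}\label{sec:rv}

Let $X=(X_i)$ consist of $N\le\infty$ independent positive random variables with distribution functions $F_i$. Let $\phi$ be a loss with values in $[0,\infty]$, and put
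\[
p(x)=\BP\left[\phi(X)>x\right].
\]
We only consider levels $x>0$ with $p(x)>0$.

\begin{condition}\label{cond:loss}
The loss is nondecreasing in the coordinatewise order, and $\phi(cy)\le c\,\phi(y)$ for all $y$ and all $c\ge1$.
\end{condition}

Sums with nonnegative weights, order statistics, geometric and power means, shortest and longest paths, and maximum flows satisfy this condition. So do their compositions.

\begin{condition}\label{cond:factors}
There are $\alpha>0$ and $C\ge1$ such that $F_i(Ct^{1/\alpha}y)^t\ge F_i(y)$ for all $i$, all $y>0$ and all $t\ge1$.
\end{condition}

For integer $t$ this says that the maximum of $t$ copies of $X_i$ is stochastically smaller than $Ct^{1/\alpha}X_i$. The condition is unaffected if each factor is multiplied by its own constant.

\begin{example}\label{ex:rv}
Fr\'echet laws of index $\alpha$ give equality with $C=1$. Next, let $F$ be supported on $[a,\infty)$ with $a>0$, and put $\bar F=1-F$. Since $F^t\ge1-t\bar F$, Condition \ref{cond:factors} follows from
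\[
\bar F(sy)\le C^\alpha s^{-\alpha}\bar F(y)\qquad(s\ge1,\ y\ge a).
\]
Pareto laws of index at least $\alpha$ satisfy this with $C=1$. By Potter's bounds \citep{BGT}, any such $F$ with an RV tail of index $\alpha_0$ satisfies it for each $\alpha<\alpha_0$ and some $C$. If $F$ also has a continuous, positive, RV density $f$ on $[a,\infty)$, then $yf(y)/\bar F(y)$ is bounded away from zero there. In that case $C=1$ is possible for some $\alpha>0$.
\end{example}

For a finite index set $I$ and values $y_I=(y_i)_{i\in I}$, let $X\vee y_I$ be obtained from $X$ by replacing $X_i$ with $\max(X_i,y_i)$ for $i\in I$. Thus the shocks $y_I$ are planted in an ordinary scenario. Put
\[
u_x(y_I)=\BP\left[\phi(X\vee y_I)>x\right],\qquad
B_{k,\tau}(x)=\bigcup_{|I|\le k}\left\{u_x(X_I)\ge\tau\right\}.
\]
On $B_{k,\tau}(x)$, at most $k$ of the realized factors would reproduce the loss with probability at least $\tau$ if they were planted in a fresh scenario.

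\begin{theorem}[Number of big jumps]\label{thm:jumps}
Assume Conditions \ref{cond:loss} and \ref{cond:factors}. Let $\lambda>0$, $K\ge1$, $0<\ve<1$ and $k=\lfloor\lambda/\alpha\rfloor$. There are $\tau\in(0,1)$ and $c_0>1$, depending only on $\ve,\alpha,C,\lambda,K$, such that at every level $x$ with
\begin{equation}\label{eq:potter}
p(x/c)\le Kc^\lambda p(x)\qquad(1\le c\le c_0)
\end{equation}
we have
\begin{equation}
\BP\left[B_{k,\tau}(x)\mid\phi(X)>x\right]\ge1-\ve,\qquad
\BP\left[B_{k,\tau}(x)\right]\le\frac{2^{\lambda/\alpha}KC^\lambda}{\tau}\,p(x).
\end{equation}
Both $1/\tau$ and $c_0$ are bounded by polynomials in $1/\ve$.
\end{theorem}

Thus $k$ shocks determine the LDP up to a constant factor. The main result removes that factor, at the price of looking at more coordinates.

\begin{theorem}[Catastrophe principle]\label{thm:cat}
Assume Condition \ref{cond:loss}, and Condition \ref{cond:factors} with $C=1$. Let $0<\ve\le1/2$ and $c>1$. There is an integer $L$, depending only on $\ve$ and $c^\alpha$, such that at every level $x$ with
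\begin{equation}\label{eq:irv}
p(x/c)\le(1+\ve^2/36)\,p(x)
\end{equation}
there are Borel sets $G_I\subset(0,\infty)^I$, $|I|\le L$, satisfying
\begin{equation}
\BP\Big[\{\phi(X)>x\}\ \triangle\bigcup_{|I|\le L}\{X_I\in G_I\}\Big]\le\ve\,p(x),
\end{equation}
and $u_x(y_I)\ge1-\ve$ for every $y_I\in G_I$.
\end{theorem}

Both theorems concern a single level, so they also cover sequences of models in which $N$, $\phi$ and $x$ vary together. For a fixed model they give the following.

\begin{corollary}\label{cor:rv}
Let the factors be positive multiples of variables drawn from finitely many RV laws that are bounded away from zero, with smallest index $\alpha_0>0$. Assume Condition \ref{cond:loss}, and let $\phi(X)$ have an RV tail of index $\lambda>0$. Then, with $k=\lfloor\lambda/\alpha_0\rfloor$,
\[
\lim_{\tau\downarrow0}\ \liminf_{x\to\infty}\ \BP\left[B_{k,\tau}(x)\mid\phi(X)>x\right]=1.
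\]
Suppose moreover that Condition \ref{cond:factors} holds with $C=1$ and some $\alpha$. Then for each $\ve\le1/2$ the conclusion of Theorem \ref{thm:cat} holds for all large $x$, with $L$ depending only on $\ve$ and $\lambda/\alpha$.
\end{corollary}

\begin{remark}
Take $\BP[X_i>y]=y^{-\alpha}$ for $y\ge1$. The loss $\min(y_1,\ldots,y_k)$ has $\lambda=k\alpha$, and $u_x(y_I)\le x^{-\alpha}$ whenever $|I|<k$. So the count $\lfloor\lambda/\alpha\rfloor$ cannot be lowered. The scaling inequality in Condition \ref{cond:loss} cannot be dropped. The increasing loss $(\min_{i\le N}y_i)^{N\alpha/\lambda}$ has $p(x)=x^{-\lambda}$ for $x\ge1$, but $u_x(y_I)\le x^{-\lambda(1-|I|/N)}$, so for large $N$ no bounded group of factors matters.
\end{remark}

\begin{remark}
Our proof gives an extremely large bound on $L$, because it iterates a regularity argument. Also, the approximating event is increasing in Theorem \ref{thm:structure} and Corollary \ref{cor:friedgut}, but we do not claim that the sets $G_I$ are increasing.
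\end{remark}

\subsection{Importance Sampling Algorithm}

Planting a few large values is a standard device; see \citet{CBRZ} for sample paths, and \citet{DM} for a different black-box approach in fixed dimension. Theorem \ref{thm:jumps} tells us how many to plant when only the tail index of the loss is known. Let $1\le k\le N<\infty$, and consider the probability density
\[
r(s)=\frac{2}{s\,(2+\log(1/s))^2},\qquad0<s\le1.
\]
One replication consists of three steps.
\begin{enumerate}[label=(\roman*)]
\item Choose a set $I$ of $k$ indices uniformly at random.
\item Independently draw $U_i$ from $r$ for $i\in I$, and uniformly for $i\notin I$. Set $X_i=F_i^{-1}(1-U_i)$.
\item Return $Z(x)=1_{[\phi(X)>x]}\binom Nk\big/\sum_{|I'|=k}\prod_{i\in I'}r(U_i)$.
\end{enumerate}
The weight in step (iii) is the likelihood ratio, so $Z(x)$ is unbiased. Its denominator is an elementary symmetric polynomial and takes $O(kN)$ operations.

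\subsection{Efficiency Analysis}

Let $\bar Z_n(x)$ be the average of $n$ independent replications.

\begin{theorem}\label{thm:is}
Under the hypotheses of Theorem \ref{thm:jumps}, with $\tau$ and $c_0$ chosen for $\ve/4$ and with $1\le k\le N<\infty$,
\[
\BE\left|\bar Z_n(x)-p(x)\right|\le\ve\,p(x)\quad\text{whenever}\quad
n\ge\frac{4}{\ve^2\tau}\binom Nk\Big(2+\log\frac1{p(x)}\Big)^{2k}.
\]
\end{theorem}

By the inequalities of Markov and Hoeffding, the median of $m$ such averages has relative error at most $4\ve$ except with probability $e^{-m/8}$. Crude Monte-Carlo needs order $1/p(x)$ samples for a fixed relative error. The power of $N$ cannot be improved, at least when $\lambda/\alpha$ is not an integer.

\begin{proposition}\label{prop:lower}
Let $1\le k<\lambda/\alpha<k+1$ and $k<N<\infty$, and let $\BP[X_i>y]=y^{-\alpha}$ for $y\ge1$. There are a level $x$ and a family of losses that satisfy Condition \ref{cond:loss} and \eqref{eq:potter} for all $c\ge1$ with $K=2$, and have $\log(1/p(x))=O(\log N)$, with the following property. Any algorithm that accesses the loss only by evaluating it, and attains relative error $1/2$ with probability $2/3$ on every member of the family, makes at least $\frac13\binom Nk$ evaluations on average on some member.
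\end{proposition}

\section{Market Index Large Deviation Probability}\label{sec:market}

\citet{AOT} show how heavy-tailed shocks to individual sectors can produce aggregate tail risk. Our results give a converse for any index $\xi=\phi(X)$ that satisfies Conditions \ref{cond:loss} and \ref{cond:factors}. If the index has a power-law tail, then a few sectors are responsible, however they are interconnected. Rough information on the index is enough to reach this conclusion.

\begin{proposition}\label{prop:market}
Assume Conditions \ref{cond:loss} and \ref{cond:factors}.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\xi<\infty$ almost surely and $\BE[\xi^{\lambda_0}]=\infty$ for some $\lambda_0>0$. Put $k=\lfloor\lambda_0/\alpha\rfloor$. Then there are levels $x_n\to\infty$ with
\[
\lim_{\tau\downarrow0}\ \inf_n\ \BP\left[B_{k,\tau}(x_n)\mid\xi>x_n\right]=1.
\]
\item Let $\BP[X_i>y]=y^{-\alpha}$ for $y\ge1$, and let $\lambda=k\alpha>1$ with $k$ an integer. Suppose that, for some $w\in(0,1]$ and weights $a_I\ge0$ with sum at most one,
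\[
w\min_{i\le k}y_i\le\phi(y)\le\sum_{|I|=k}a_I\min_{i\in I}y_i .
\]
Then \eqref{eq:potter} holds for all $x\ge1$ and $c\ge1$, with $K=\big(\frac{\lambda}{(\lambda-1)w}\big)^\lambda$.
\end{enumerate}
\end{proposition}

Part (i) needs no regularity of the tail of $\xi$. Part (ii) with $k=1$ covers every nonlinear index that is dominated by a portfolio average and has exposure $w$ to one common factor. Such an index obeys the single big jump principle uniformly in the level and in the size of the market.

\section{Conclusion}

For increasing losses without increasing returns to scale, and independent Pareto-type factors, the catastrophe principle follows from the shape of the tail. The ratio of the tail indices bounds the number of big jumps, and a bounded number of factors determine the event up to small relative error. It remains open to find the true order of $L$, and to decide whether the sets $G_I$ can be taken increasing. Dependent factors, and real-valued factors with heavy left tails, are not covered by Section \ref{sec:rv}.

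\appendix

\section{Proofs}

\subsection{Preliminaries}

The letters $R,S,T,U,W$ denote finite subsets of $V$, and sums over subsets of $\eta$ run over finite subsets. Define a measure on finite sets by
\[
\int\Psi(S)\,dS=\Psi(\emptyset)+\sum_{n\ge1}\frac1{n!}\int\Psi(\{v_1,\ldots,v_n\})\,d\nu^{\otimes n}.
\]
The \textit{weight} of a family is its measure. Since $\nu$ has no atoms, a set of integration is almost everywhere disjoint from any given countable set. Put
\[
D_Sf(\eta)=\sum_{T\subset S}(-1)^{|S\setminus T|}f(\eta\cup T),\qquad\hat f(S)=\BE D_Sf(\eta).
\]
For an indicator $f$ we have $|D_Sf|\le2^{|S|}$. We use the following standard facts \citep[Chapters 4, 12, 18 and 20]{LP}. For $\Psi\ge0$ and square-integrable $f,g$,
\begin{align}
\int\sum_{T\subset S}\Psi(T,S\setminus T)\,dS&=\iint\Psi(T,R)\,dT\,dR,\label{eq:split}\\
\BE\sum_{S\subset\eta}\Psi(S,\eta\setminus S)&=\int\BE\Psi(S,\eta)\,dS&&\text{(Mecke)},\label{eq:mecke}\\
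\BE[fg]&=\int\hat f(S)\hat g(S)\,dS&&\text{(Parseval)}.\label{eq:parseval}
\end{align}
Increasing square-integrable functions of $\eta$ have nonnegative covariance (Harris). If $b$ is bounded and integrable, and vanishes on sets with more than $k$ points, then the multiple Wiener--It\^o integral
\begin{equation}\label{eq:poly}
h(\eta)=\sum_{T\subset\eta}\int(-1)^{|R|}b(T\cup R)\,dR
\end{equation}
is square-integrable and has $\hat h=b$.

Write $\Psi^*(T)=\int\Psi(T\cup R)\,dR$. Parseval's identity for $D_Tf$ reads $\BE(D_Tf)^2=(\hat f^2)^*(T)$. If $\Psi\ge0$ vanishes on sets with more than $k$ points, then \eqref{eq:split} gives
\begin{equation}\label{eq:star}
\Psi^{**}\le2^k\Psi^*.
\end{equation}
Finally, let $w$ be integrable with $|w|^*$ square-integrable. Sorting pairs of sets by their intersection $U$ and applying \eqref{eq:split} and \eqref{eq:mecke} gives
\begin{equation}\label{eq:var}
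\Var\sum_{R\subset\eta}w(R)=\int_{U\ne\emptyset}w^*(U)^2\,dU.
\end{equation}

The next lemma is a Poisson form of an inequality of \citet{KLLM}. We include its short proof.

\begin{lemma}\label{lem:level}
Let $f$ be an indicator and let $\cG$ be a family of sets with at most $k$ points. If $(\hat f^2 1_\cG)^*(T)\le\beta$ for every $T$, then $\int_\cG\hat f^2\le(72^k\beta)^{1/3}\,\BE f$.
\end{lemma}

\begin{proof}
By monotone convergence we may assume that all members of $\cG$ lie in one set of finite $\nu$-measure. Define $h$ by \eqref{eq:poly} with $b=\hat f1_\cG$; it then has moments of all orders. Put $m=\int b^2=\BE[fh]$ and $n(T)=\BE(D_Th)^2=(b^2)^*(T)\le\beta$.

The product rule gives $D_S(h^2)=\sum_{U\cup W=S}D_Uh\,D_Wh$. This vanishes if $|S|>2k$, and otherwise has at most $9^k$ terms. By Parseval, Cauchy--Schwarz, \eqref{eq:split} and \eqref{eq:star},
\[
\BE h^4\le9^k\int\sum_{U\cup W=S}n(U)n(W)\,dS=9^k\int n^*(T)^2\,dT\le36^k\beta\int n(T)\,dT\le72^k\beta m.
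\]
H\"older's inequality yields $m^4\le(\BE f)^3\,\BE h^4\le(\BE f)^3\,72^k\beta m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:trigger}}

Let $f$ be the indicator of $A\setminus\langle\mathcal T\rangle$ and let $a=\BE f$. If $|R|\le k$, then $\BE f(\eta\cup R)\le\tau$. This is clear when $R$ is not a trigger, and when it is a trigger the expectation is zero. Hence $\BE(D_Tf)^2\le4^k\tau$ for $|T|\le k$, and Lemma \ref{lem:level} gives
\[
\int_{|S|\le k}\hat f^2\le(288^k\tau)^{1/3}a\le7^k\tau^{1/3}a.
\]
Obtain $\eta$ from $\eta_t$ by keeping each point independently with probability $1/t$, and set $g(\eta_t)=\BE[f(\eta)\mid\eta_t]$. An added point survives with probability $1/t$, so $\BE D_Sg(\eta_t)=t^{-|S|}\hat f(S)$. Parseval's identity at intensity $t\nu$ gives
\[
\BE g(\eta_t)^2=\int t^{-|S|}\hat f(S)^2\,dS\le\left(7^k\tau^{1/3}+t^{-k-1}\right)a.
\]
Since $A$ is increasing, $f(\eta)=1$ implies $\eta_t\in A$. Therefore
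\[
a^2=\big(\BE[g(\eta_t)1_A(\eta_t)]\big)^2\le\BE g(\eta_t)^2\ \BP_t[A],
\]
and \eqref{eq:trigger} follows. \qed

\subsection{Proof of Theorem \ref{thm:structure}}

Put $f=1_A$ and $\gamma=\ve^2/36$. For a family $\cF$ of nonempty sets, the \textit{degree} of $T$ is $d_\cF(T)=(1_\cF)^*(T)$. In particular, $d_\cF(\emptyset)$ is the weight of $\cF$. For $M\ge1$, call $\cF$ \textit{$M$-bounded} if
\[
d_\cF(\emptyset)\le Mp\qquad\text{and}\qquad d_\cF(T)\le M\ \text{ for all }T.
\]
A family has \textit{width} $k$ if its members have at most $k$ points. Three lemmas produce a bounded family that carries most of the spectrum of $f$ and has a gap in its degrees.

\begin{lemma}\label{lem:union}
If $\cF$ is $M$-bounded, then the nonempty unions of its members that have at most $L$ points form a $(4^LM)^L$-bounded family.
\end{lemma}

\begin{proof}
Let $\mathcal U_j$ consist of the unions of $j$ members, repetitions allowed, that have at most $L$ points. The family in question is $\mathcal U_L$. Suppose that $T\cup R=U\cup W\in\mathcal U_j$, with $U\in\mathcal U_{j-1}$ and $W\in\cF$. Put $R_1=R\cap U$ and $R_2=R\setminus U$. Then $U=T_1\cup R_1$ for some $T_1\subset T$, and $W=T_2\cup R_2$ for one of at most $2^L$ sets $T_2\subset T\cup R_1$. Use \eqref{eq:split}, integrating first over $R_2$ and then over $R_1$. This gives
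\[
d_{\mathcal U_j}(T)\le2^LM\sum_{T_1\subset T}d_{\mathcal U_{j-1}}(T_1).
\]
The degree vanishes when $|T|>L$, so induction shows that $\mathcal U_j$ is $(4^LM)^j$-bounded.
\end{proof}

\begin{lemma}\label{lem:spectrum}
Under (a) or (b) there are $k$ and $M_0$, depending only on $\gamma$ and $\delta$, and an $M_0$-bounded family $\cF_0$ of width $k$, such that
\[
\int_{S\ne\emptyset,\ S\notin\cF_0}\hat f(S)^2\,dS\le6\gamma p.
\]
\end{lemma}

\begin{proof}
We first find an increasing event $A'\supset A$ with
\begin{equation}\label{eq:Aprime}
\BP[A'\setminus A]\le2\gamma p,\qquad\Inf(A')\le p/\delta.
\end{equation}
Under (b), take $A'=A$. Under (a), couple the processes $\eta_t$ by giving the points arrival times. At most one arrival turns the indicator of $A$ from $0$ to $1$. The Mecke formula on $V\times(0,\infty)$ therefore gives
\[
\int_1^{1+\delta}\!\!\int_V\BP\left[\eta_t\notin A,\ \eta_t\cup\{v\}\in A\right]\nu(dv)\,dt\le\BP_{1+\delta}[A]-p\le\gamma p.
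\]
Fix a $t$ at which the inner integral is at most $\gamma p/\delta$. Write $\eta_t=\eta\cup\zeta$ with $\zeta$ independent of $\eta$, and let $A_\zeta=\{\eta:\eta\cup\zeta\in A\}$. The mean over $\zeta$ of $\BP[A_\zeta\setminus A]+\delta\,\Inf(A_\zeta)$ is at most $2\gamma p$. Some realization $A'=A_\zeta$ thus satisfies \eqref{eq:Aprime}.

Let $g=1_{A'}$ and $k=\lceil2/(\gamma\delta)\rceil$, and define $\beta$ by $(72^k\beta)^{1/3}=\gamma\delta/2$. We have
\[
\int|S|\,\hat g(S)^2\,dS=\int\BE(D_vg)^2\,\nu(dv)=\Inf(A'),
\]
so $\int_{|S|>k}\hat g^2\le\gamma p/2$. Put
\[
n=\left(\hat g^2\,1_{[|\cdot|\le k]}\right)^*,\qquad\cH=\{T\ne\emptyset:\ n(T)>\beta\}.
\]
Then $n\le4^k$ and $n(\emptyset)\le\BE g\le2p$. By \eqref{eq:star}, $d_\cH\le2^kn/\beta$, so $\cH$ is $(8^k/\beta)$-bounded. Let $\cF_0$ consist of the nonempty unions of members of $\cH$ that have at most $k$ points. Lemma \ref{lem:union} supplies $M_0$.

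For $v\in V$, let $\cG_v$ consist of the sets $R$ with $|R|<k$ such that $T\cup\{v\}\notin\cH$ for all $T\subset R$. The function $D_vg$ is an indicator with coefficients $\hat g(R\cup\{v\})$. It satisfies the hypothesis of Lemma \ref{lem:level} for $\cG_v$. Indeed, the quantity to be bounded vanishes if $T\cup\{v\}\in\cH$, and otherwise is at most $n(T\cup\{v\})\le\beta$. Hence
\[
\int_{\cG_v}\hat g(R\cup\{v\})^2\,dR\le\frac{\gamma\delta}2\,\BE D_vg.
\]
Every nonempty $S\notin\cF_0$ with $|S|\le k$ has a point $v$ with $S\setminus\{v\}\in\cG_v$. Integrating over $v$, such sets contribute at most $\gamma p/2$ to $\int\hat g^2$. So all nonempty $S\notin\cF_0$ together contribute at most $\gamma p$. The lemma follows from $\hat f^2\le2\hat g^2+2(\hat f-\hat g)^2$ and $\int(\hat f-\hat g)^2\le2\gamma p$.
\end{proof}

\begin{lemma}[Gap lemma]\label{lem:gap}
Let $k\ge1$, $M_0\ge1$ and $\rho>0$, and let $\Theta:[1,\infty)\to(0,1)$ be nonincreasing. There is $M^\sharp=M^\sharp(k,M_0,\rho,\Theta)$ with the following property. For every $M_0$-bounded family $\cF_0$ of width $k$ there are $M\le M^\sharp$ and an $M$-bounded family $\cF$ of width $k$, such that $\cF_0\setminus\cF$ has weight at most $\rho p$ and
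\begin{equation}\label{eq:gap}
d_\cF(T)\le\Theta(M)\qquad\text{for every nonempty }T\notin\cF.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=1$ take $\cF=\cF_0$. For $k>1$ put $\Theta'(m)=\Theta(m+M_0)/2$ and $b_1=1$, and define recursively
\[
M_j=M^\sharp\Big(k-1,\ M_0+\frac{2^kM_0}{b_j},\ \frac\rho{2M_0},\ \Theta'\Big),\qquad
b_{j+1}=\min\{b_j/2,\ \Theta'(M_j)\}.
\]
Let $\cE$ consist of the members of $\cF_0$ with exactly $k$ points. Call $S\in\cE$ \textit{$j$-ambiguous} if it has a nonempty proper subset $T$ with $b_{j+1}<d_\cE(T)\le b_j$. Each $S$ is $j$-ambiguous for at most $2^k$ values of $j$. So for some $j\le j_0=\lceil2^{k+1}M_0/\rho\rceil$, the $j$-ambiguous sets have weight at most $\rho p/2$. Fix this $j$, and set
\[
\cG_0=(\cF_0\setminus\cE)\cup\{T:\ 0<|T|<k,\ d_\cE(T)>b_j\}.
\]
This family has width $k-1$, and by \eqref{eq:star} it is $(M_0+2^kM_0/b_j)$-bounded. The induction hypothesis gives $m\le M_j$ and an $m$-bounded family $\cG$ of width $k-1$. It satisfies $d_\cG(T)\le\Theta'(m)$ for nonempty $T\notin\cG$, and $\mathcal D=\cG_0\setminus\cG$ has weight at most $\rho p/(2M_0)$.

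Let $\cE'$ consist of the members of $\cE$ that are not $j$-ambiguous and contain no member of $\mathcal D$. Put $\cF=\cG\cup\cE'$ and $M=m+M_0$. Then $\cF$ is $M$-bounded, and $M\le M^\sharp:=M_0+\max_{j\le j_0}M_j$. A member of $\cF_0\setminus\cF$ is $j$-ambiguous or contains a member of $\mathcal D$. Those of the second kind have weight at most $\int_{\mathcal D}d_{\cF_0}(T)\,dT\le\rho p/2$, so the total is at most $\rho p$.

Finally, let $T\notin\cF$ be nonempty. If $d_{\cE'}(T)>0$, then $T$ is a proper subset of some $S\in\cE'$. It lies neither in $\mathcal D$ nor in $\cG$, so it is not in $\cG_0$, and $d_\cE(T)\le b_j$. Since $S$ is not $j$-ambiguous, $d_\cE(T)\le b_{j+1}\le\Theta'(m)$. In all cases $d_\cF(T)\le2\Theta'(m)=\Theta(M)$.
\end{proof}

We now prove the theorem. Apply Lemma \ref{lem:gap} to the family of Lemma \ref{lem:spectrum}, with $\rho=4^{-k}\gamma$. Write
\[
d=d_\cF,\qquad\theta=\Theta(M),\qquad L=\lceil kM/\gamma\rceil.
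\]
Below, $\Gamma$ denotes constants that depend only on $k$, $\gamma$ and $M$, and are nondecreasing in $M$. Only finitely many occur, and their values as functions of $M$ do not involve $\Theta$. We may therefore choose $\Theta$ in advance, depending only on $k$ and $\gamma$, so that all of them satisfy
\begin{equation}\label{eq:theta}
\Gamma\sqrt\theta\le\gamma.
\end{equation}
Since $M\le M^\sharp$, the integer $L$ is bounded in terms of $\ve$ and $\delta$ alone.

Call a finite set \textit{closed} if it is a union of members of $\cF$; the empty set is closed. Let $\cC$ be the family of closed sets with at most $L$ points. Let $J$ be the union of all members of $\cF$ contained in $\eta$. Then $\BE|J|\le kMp$, so
\begin{equation}\label{eq:bigJ}
\BP[|J|>L]\le\gamma p.
\end{equation}
Let $\Omega_S$ be the event that no member of $\cF$ contained in $S\cup\eta$ meets $\eta$. It is decreasing. Put $\pi(S)=\BP[\Omega_S]$. By the Mecke formula,
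\begin{equation}\label{eq:joint}
\BE\Psi(J,\eta\setminus J)=\int_{S\text{ closed}}\BE\left[\Psi(S,\eta)1_{\Omega_S}\right]dS.
\end{equation}
Hence $\BE[f\mid J]=g(J)$, where
\[
g(S)=\BE\left[f(S\cup\eta)\mid\Omega_S\right],
\]
and $g(S)=0$ if $\pi(S)=0$. We shall show that $g(J)$ is close to $f$, and that $g$ is almost increasing. Put $\sigma(\emptyset)=p$ and $\sigma(S)=1$ for $S\ne\emptyset$. By Lemma \ref{lem:union}, the nonempty members of $\cC$ form a $\Gamma$-bounded family, and so
\begin{equation}\label{eq:sigma}
\int_\cC\sigma(S)\,dS\le\Gamma p.
\end{equation}

\medskip\noindent\textit{Step 1: a variance bound.}
Say that $R$ is \textit{free over} $T$ if $T\cup U\notin\cF$ for every nonempty $U\subset R$. On $\Omega_S$, every finite $R\subset\eta$ is free over every $T\subset S$. For $S\in\cC$ put
\[
w_S(R)=\sum_{T\subset S}d(T\cup R)\,1_{[R\text{ free over }T]}.
\]
For nonempty $U$, \eqref{eq:star} gives
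\[
w_S^*(U)\le2^k\sum_{T\subset S}d(T\cup U)\,1_{[T\cup U\notin\cF]}.
\]
By \eqref{eq:gap}, the right side is at most $2^{k+L}\theta$. By \eqref{eq:star}, its integral over $U$ is at most $4^k\sum_{T\subset S}d(T)\le4^k2^LM\sigma(S)$. So \eqref{eq:var} yields
\begin{equation}\label{eq:free}
\Var\sum_{R\subset\eta}w(R)\le\Gamma\theta\,\sigma(S)\qquad\text{whenever }|w|\le w_S.
\end{equation}

\medskip\noindent\textit{Step 2: $f$ is close to $g(J)$.}
Let $\tilde f$ be the part of $f$ with spectrum in $\cF\cup\{\emptyset\}$. Since $\hat f^2\le4^k$ on $\cF_0$, Lemmas \ref{lem:spectrum} and \ref{lem:gap} give $\BE(f-\tilde f)^2\le7\gamma p$. By \eqref{eq:poly},
\[
\tilde f(\eta)=p+\sum_{T\subset\eta}a(T),\qquad|a|\le2^kd.
\]
For $S\in\cC$ define
\[
Y_S=p+\sum_{R\subset\eta}\ \sum_{T\subset S}a(T\cup R)\,1_{[R\text{ free over }T]},\qquad G(S)=\BE Y_S.
\]
On $\Omega_S$ we have $\tilde f(S\cup\eta)=Y_S$. By \eqref{eq:joint}, \eqref{eq:free}, \eqref{eq:sigma} and \eqref{eq:theta},
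\[
\BE\big[(\tilde f-G(J))^2;\ |J|\le L\big]\le\int_\cC\Var(Y_S)\,dS\le\Gamma\theta p\le\gamma p.
\]
Set $G=0$ on larger sets. With \eqref{eq:bigJ} we obtain $\BE(f-G(J))^2\le(14+2+1)\gamma p$. The conditional expectation $g(J)$ is the best mean-square approximation of $f$ by a function of $J$. Since $f$ is an indicator,
\begin{equation}\label{eq:step2}
\BE|f-g(J)|=2\,\BE(f-g(J))^2\le34\gamma p.
\end{equation}

\medskip\noindent\textit{Step 3: $g$ is almost increasing.}
Enlarging $S$ raises $f(S\cup\eta)$, but it also strengthens the decreasing condition $\Omega_S$. We show that the extra conditioning is nearly independent of everything that matters for $g(S)$.

Fix $S\in\cC$, and let $\mathcal W_S=\{W\ne\emptyset:\ S\cup W\in\cC\}$. This family has finite weight. For $W\in\mathcal W_S$ let
\[
Z_W=\sum_{T\subset S}\ \sum_{T'\subset W}\ \sum_{\emptyset\ne R\subset\eta}1_\cF(T\cup T'\cup R)\,1_{[R\text{ free over }T]},\qquad\chi_W=\min(Z_W,1).
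\]
The variables $Z_W$ are increasing in $\eta$. By \eqref{eq:star} and \eqref{eq:var} they are uniformly bounded in mean square. On $\Omega_S$ the freeness requirement is automatic, so
\[
\Omega_{S\cup W}=\Omega_S\cap\{\chi_W=0\}.
\]
Let $h_S=(f(S\cup\eta)-g(S))1_{\Omega_S}$. Then $\BE h_S=0$ and $\BE h_S^2\le\BE f(S\cup\eta)\le\sigma(S)$. Because $f$ is increasing,
\begin{equation}\label{eq:violation}
\pi(S\cup W)\big(g(S)-g(S\cup W)\big)\le-\BE\left[h_S(1-\chi_W)\right]=\Cov(h_S,\chi_W).
\end{equation}
Both $\chi_W$ and $Z_W-\chi_W$ are increasing. The Harris inequality therefore gives
\[
0\le\Cov(\chi_W,\chi_{W'})\le\Cov(Z_W,Z_{W'}).
\]
Let $s(W)$ be the sign of $\Cov(h_S,\chi_W)$. With all integrals taken over $\mathcal W_S$, Cauchy--Schwarz and the last display give
\begin{equation}\label{eq:bessel}
\Big(\int|\Cov(h_S,\chi_W)|\,dW\Big)^2\le\sigma(S)\,\Var\int s(W)\chi_W\,dW\le\sigma(S)\,\Var\int Z_W\,dW.
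\end{equation}
Now $\int Z_W\,dW=\sum_{R\subset\eta}w(R)$, where by \eqref{eq:split}
\[
0\le w(R)\le\sum_{T\subset S}1_{[R\text{ free over }T]}\int1_\cF(T\cup T'\cup R)\ d_{\cC\setminus\{\emptyset\}}(S\cup T')\,dT'\le\Gamma w_S(R).
\]
So \eqref{eq:free} applies. Combining it with \eqref{eq:violation} and \eqref{eq:bessel},
\begin{equation}\label{eq:step3}
\int_{\mathcal W_S}\pi(S\cup W)\big(g(S)-g(S\cup W)\big)_+\,dW\le\Gamma\sqrt\theta\,\sigma(S).
\end{equation}

\medskip\noindent\textit{Step 4: conclusion.}
Define the increasing function
\[
g^\uparrow(\eta)=\max\{g(S):\ S\in\cC,\ S\subset\eta\}.
\]
Every closed subset of $\eta$ lies in $J$. On $\{|J|\le L\}$ we thus have
\[
0\le g^\uparrow-g(J)\le\sum_{S\in\cC,\ S\subsetneq J}\big(g(S)-g(J)\big)_+.
\]
By \eqref{eq:joint} and \eqref{eq:split}, the expectation of this sum on $\{|J|\le L\}$ is the integral over $S\in\cC$ of the left side of \eqref{eq:step3}. By \eqref{eq:sigma} and \eqref{eq:theta}, it is at most $\Gamma\sqrt\theta\,p\le\gamma p$. Adding \eqref{eq:bigJ} and \eqref{eq:step2},
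\[
\BE|f-g^\uparrow|\le36\gamma p=\ve^2p.
\]
Let $\cS=\{S\in\cC:\ g(S)>1-\ve\}$, so that $\langle\cS\rangle=\{g^\uparrow>1-\ve\}$. On $A\triangle\langle\cS\rangle$ we have $|f-g^\uparrow|\ge\ve$, because $\ve\le1/2$. Hence $\BP[A\triangle\langle\cS\rangle]\le\ve p$. Finally, $\Omega_S$ is decreasing, so the Harris inequality gives $\BP[S\cup\eta\in A]\ge g(S)$. Every member of $\cS$ is therefore a $(1-\ve)$-trigger. \qed

\subsection{Proof of Corollary \ref{cor:friedgut}}

We may assume $K\ge1$, $\ve\le1/2$ and $\mu_q(A)>0$. Let $V$ consist of $n$ disjoint intervals of length $\ell=-\log(1-q)$, and let $\omega_i=1$ if $\eta$ meets the $i$th interval. Then $\omega$ has law $\mu_q$. By Russo's formula, the event $\{\omega\in A\}$ has influence $\ell(1-q)\frac d{dq}\mu_q(A)$. Since $\ell(1-q)\le q$, condition (b) holds with $\delta=1/K$. Let $\cS$ be the resulting family.

We can realize $\eta$ as $\bigcup_{i:\,\omega_i=1}\zeta_i$. Here the $\zeta_i$ are Poisson processes on the intervals, conditioned to be nonempty, and independent of each other and of $\omega$. For fixed $(\zeta_i)$, the event $\langle\cS\rangle$ is an increasing set $B$ of vectors $\omega$, and its minimal elements have at most $L$ ones. The mean of $\mu_q(A\triangle B)$ over $(\zeta_i)$ is at most $\ve\mu_q(A)$, so some choice works. \qed

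\subsection{Proofs of Theorems \ref{thm:jumps} and \ref{thm:cat} and Corollary \ref{cor:rv}}

Let $V$ consist of one copy of $(0,\infty)$ for each factor, called its \textit{row}, with Lebesgue measure. A row whose smallest point is $s$ is given the value $F_i^{-1}(e^{-s})$. Under $\BP_t$ these values are independent, with distribution functions $F_i^t$. For $t=1$ we identify them with $X$. Let $A$ be the increasing event that all rows are nonempty and the loss exceeds $x$.

By Condition \ref{cond:factors}, the law $F_i^t$ is stochastically smaller than that of $Ct^{1/\alpha}X_i$. Condition \ref{cond:loss} then gives
\begin{equation}\label{eq:transfer}
\BP_t[A]\le p\big(x/(Ct^{1/\alpha})\big)\qquad(t\ge1).
\end{equation}
We also use the following consequence of monotonicity. If $S$ is contained in a configuration of the rows $i\in I$ whose values are $y_I$, then
\begin{equation}\label{eq:plant}
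u_x(y_I)\ge\BP[S\cup\eta\in A].
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:jumps}]
Let $\varrho=\frac13\big(1-\frac\lambda{\alpha(k+1)}\big)>0$. Define $\tau$, $t$ and $c_0$ by
\[
(7^k+1)KC^\lambda\tau^\varrho=\ve,\qquad t=\tau^{-1/(3k+3)},\qquad c_0=C\max(t,2)^{1/\alpha}.
\]
By \eqref{eq:plant}, the event $\langle\mathcal T\rangle$ of Theorem \ref{thm:trigger} is contained in $B_{k,\tau}(x)$. Hence \eqref{eq:trigger}, \eqref{eq:transfer} and \eqref{eq:potter} give
\[
\BP[A\setminus B_{k,\tau}(x)]\le(7^k+1)\tau^{1/3}\,KC^\lambda t^{\lambda/\alpha}p(x)=\ve\,p(x).
\]
For the second bound, let $X'$ be an independent copy of $X$. On $B_{k,\tau}(x)$ we have $\BP[\phi(X\vee X')>x\mid X]\ge\tau$. Therefore
\[
\tau\,\BP[B_{k,\tau}(x)]\le\BP_2[A]\le2^{\lambda/\alpha}KC^\lambda p(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cat}]
By \eqref{eq:transfer} and \eqref{eq:irv}, condition (a) of Theorem \ref{thm:structure} holds with $\delta=\min(1,c^\alpha-1)$. Let $\cS$ be the resulting family.

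Realize row $i$ as $\psi_i(X_i,\vartheta_i)$. Here the $\vartheta_i$ are independent uniform variables, independent of $X$, and $\psi_i(y,\vartheta_i)$ has the conditional law of the row given that its value is $y$. By Fubini's theorem we can fix $(\vartheta_i)$ so that two things hold. The conditional probability of $A\triangle\langle\cS\rangle$ is at most $\ve p(x)$, and almost surely each row $\psi_i(X_i,\vartheta_i)$ has value $X_i$.

For $|I|\le L$, let $G_I$ be the set of $y_I$ such that each $\psi_i(y_i,\vartheta_i)$, $i\in I$, has value $y_i$, and the union of these rows contains a member of $\cS$. A member of $\cS$ meets at most $L$ rows, so $\langle\cS\rangle=\bigcup_{|I|\le L}\{X_I\in G_I\}$ almost surely. By \eqref{eq:plant}, $u_x\ge1-\ve$ on $G_I$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rv}]
Choose $\alpha<\alpha_0$ with $\lfloor\lambda/\alpha\rfloor=k$. Condition \ref{cond:factors} holds by Example \ref{ex:rv}. As $x\to\infty$, $p(x/c)/p(x)\to c^\lambda$ uniformly on $[1,c_0]$ \citep{BGT}. So \eqref{eq:potter} holds with $K=2$ for large $x$, and the first claim follows because $B_{k,\tau}(x)$ grows as $\tau$ decreases. For the second claim, choose $c$ with $c^\lambda=1+\ve^2/72$. Then \eqref{eq:irv} holds for large $x$.
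\end{proof}

\subsection{Proofs of Theorem \ref{thm:is} and Proposition \ref{prop:lower}}

\begin{proof}[Proof of Theorem \ref{thm:is}]
Write $p=p(x)$ and $b=\min(1,p/\tau)$. Consider a realization $U_i=s_i$, $X_i=y_i$ that lies in $B=B_{k,\tau}(x)$. Choose $I$ with $u_x(y_I)\ge\tau$. After enlarging it, we may assume $|I|=k$.

A uniform variable $U'$ conditioned on $U'\le s$ has the law of $sU'$, and $sU'\le\min(s,U')$. Conditioning an ordinary scenario in this way at each $i\in I$ shows that
\[
p\ge u_x(y_I)\prod_{i\in I}s_i,\qquad\text{so}\qquad\prod_{i\in I}s_i\le b.
\]
The density $r$ is nonincreasing. Increase the $s_i$, $i\in I$, within $(0,1]$ until their product equals $b$. Each of them is then at least $b\ge p$. This gives
\[
\prod_{i\in I}r(s_i)\ge b^{-1}\big(2+\log(1/p)\big)^{-2k}.
\]
Hence $Z(x)1_B\le Hp$, where $H=\tau^{-1}\binom Nk(2+\log(1/p))^{2k}$, and so $\Var(Z(x)1_B)\le Hp^2$. The remainder $Z(x)1_{B^c}$ is nonnegative and has mean at most $\ve p/4$, by Theorem \ref{thm:jumps}. Therefore
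\[
\BE|\bar Z_n(x)-p|\le p\sqrt{H/n}+\ve p/2\le\ve p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Put $\kappa=\lambda/\alpha$. Choose $x$ so that $q=x^{-\alpha}$ satisfies $(Nq)^\kappa=q^k/8$, and let $b=8^{-1/(k\alpha)}$. Let $y_{(k+1)}$ be the $(k+1)$th largest coordinate of $y$. For $|I|=k$ define
\[
\phi_0(y)=\max\Big\{y_{(k+1)},\ b\min_{i\le k}y_i\Big\},\qquad
\phi_I(y)=\max\Big\{\phi_0(y),\ \min_{i\in I}y_i\Big\},
\]
and denote their tails by $p_0$ and $p_I$. For $c\ge1$,
\[
\BP[X_{(k+1)}>x/c]\le\min\{1,(Nqc^\alpha)^{k+1}\}\le(Nqc^\alpha)^\kappa=c^\lambda q^k/8.
\]
So $p_0(x/c)\le c^\lambda q^k/4$ and $p_I(x/c)\le5c^\lambda q^k/4$. On the other hand $p_0(x)\ge q^k/8$ and $p_I(x)\ge q^k$. Thus \eqref{eq:potter} holds with $K=2$, and $\log(1/p(x))=O(\log N)$ for all these losses. Moreover, no number is within relative error $1/2$ of both $p_0(x)$ and $p_I(x)$.

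Run the algorithm on $\phi_0$ and on $\phi_I$ with the same random numbers. The outputs must differ with probability at least $1/3$. When they do, the run on $\phi_0$ has queried a point $y$ with $\phi_I(y)\ne\phi_0(y)$. This forces $\min_{i\in I}y_i>y_{(k+1)}$, which for a given $y$ holds for at most one $I$. Summing over $I$ proves the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:market}}

(i) Choose $\lambda>\lambda_0$ with $\lfloor\lambda/\alpha\rfloor=k$. The function $x^\lambda p(x)$ is bounded on bounded intervals. It is unbounded, since otherwise $\BE[\xi^{\lambda_0}]$ would be finite. Pick $x_n\le n$ with $x_n^\lambda p(x_n)\ge\frac12\sup_{x\le n}x^\lambda p(x)$. Then $x_n\to\infty$, and \eqref{eq:potter} holds at each $x_n$ with $K=2$ for all $c\ge1$. Apply Theorem \ref{thm:jumps}.

(ii) Each $\min_{i\in I}X_i$ is Pareto with index $\lambda$. Its integral over an event of probability $q$ is therefore at most $\frac\lambda{\lambda-1}q^{1-1/\lambda}$. Integrating the upper bound on $\phi$ over $\{\xi>z\}$ gives $z\,p(z)\le\frac\lambda{\lambda-1}p(z)^{1-1/\lambda}$, that is,
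\[
p(z)\le\Big(\frac\lambda{(\lambda-1)z}\Big)^\lambda\qquad(z>0).
\]
The lower bound on $\phi$ gives $p(x)\ge(w/x)^\lambda$ for $x\ge1$. Take $z=x/c$ and divide. \qed

\end{document}
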